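\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[total={6in,9.5in}]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\newcommand{\ic}{\mathrm{i}}
\newcommand{\Stwo}{\mathbb{S}^2}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nF}[1]{\lVert #1\rVert_F}
\newcommand{\nS}[1]{\lVert #1\rVert_2}
\newcommand{\nT}[1]{\lVert #1\rVert_*}

\title{Low-rank vortex blobs in the Zeitlin model:\\ energy maximizers and point-vortex dynamics}
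\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeitlin's model replaces the vorticity of an ideal fluid on the sphere by an $N\times N$ matrix with an isospectral evolution. Its low-rank formulation has been used to simulate point vortices by blobs of rank one. Such blobs are as small as the quantization allows, and the consistency theory of the model does not apply to them. We prove that they nevertheless keep their shape and move like point vortices. For finitely many blobs of fixed rank and profile, with fixed nonzero circulations of either sign, the solution at time $t$ is within relative Frobenius distance $Ce^{Ct}/N$ of a sum of rigid blobs. The centers of these solve the point-vortex equations with an explicit $O(1/N)$ correction of the speeds, and the estimate holds while they stay a fixed distance apart. The proof rests on a sharp isoperimetric inequality for the Hoppe--Yau Laplacian: an orthogonal projection of rank $k$ has Dirichlet energy at least $k(N-k)$, with equality only for quantized spherical caps. From it we obtain the maximum of the Hamiltonian and all its maximizers on every co-adjoint orbit, for every $N$. On semidefinite orbits of bounded rank we also obtain a stability estimate that is uniform in $N$.
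\end{abstract}

\section{Introduction}

The vorticity $\omega$ of an incompressible ideal fluid on the unit sphere $\Stwo$ obeys the Euler equations
\begin{equation}\label{eq:euler}
\partial_t\omega+\{\psi,\omega\}=0,\qquad \Delta\psi=\omega,
\end{equation}
where the second equation is understood modulo constants. Following Arnold \cite{Arnold}, one can view \eqref{eq:euler} as a Hamiltonian flow on the co-adjoint orbits of the group of area-preserving diffeomorphisms. Zeitlin \cite{Z91,Z04} found a finite-dimensional system with the same structure. Functions are replaced by skew-Hermitian $N\times N$ matrices, the Poisson bracket by a scaled commutator, and $\Delta$ by the Hoppe--Yau Laplacian $\Delta_N$ \cite{HY}. For a fixed smooth initial vorticity, its solutions converge to those of the Euler equations as $N\to\infty$; see \cite{Gallagher} for the torus and \cite{MV24} for the sphere.

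The Zeitlin flow preserves the rank. Pagliantini \cite{P24} used this to derive a low-rank formulation, in which only a few eigenvectors are evolved, and estimated its distance from the full model at fixed $N$. The largest savings reported in \cite{P24} are for a sum of four \emph{vortex blobs} of rank one, introduced there as an approximation of four point vortices. In this work we ask whether that interpretation is correct. Do low-rank blobs survive under the Zeitlin flow, and do they move like point vortices?

For the Euler equations, concentrated vorticity does follow point-vortex motion \cite{MP93,DDMW}. This cannot be combined with the convergence results above. A blob of bounded rank has width $N^{-1/2}$, and at this scale the commutator is not close to the Poisson bracket. If its circulation is of order one, it spins at a rate of order $N$, so a direct Gronwall argument only covers times that shrink as $N$ grows. Conservation of the rank does not localize the solution either, since all projections of rank one lie on the same orbit.

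We give a positive answer by showing that blobs are held together by their energy. The first step is the isoperimetric inequality
\begin{equation}\label{eq:isointro}
-\Tr(P\Delta_NP)\ge k(N-k)
\end{equation}
for orthogonal projections $P$ of rank $k$, with equality only for quantized spherical caps (Theorem~\ref{thm:iso}). We deduce that, on every co-adjoint orbit of $\mathrm U(N)$, the Hamiltonian is maximized exactly by the rotations of the diagonal matrix with ordered entries, and we compute the maximum (Theorem~\ref{thm:max}). On a semidefinite orbit of rank at most $r\le N/2$ these maximizers are the vortex blobs. There, after normalizing the trace, the energy deficit controls the squared Frobenius distance from the blobs, with a constant that depends only on $r$ (Theorem~\ref{thm:stab}).

We then consider finitely many blobs with fixed profiles and fixed nonzero circulations of arbitrary signs. We compare them with rigid blobs whose centers solve the point-vortex equations, with speeds multiplied by explicit factors $1+O(1/N)$. While these centers stay a fixed distance apart, the error is at most $Ce^{Ct}/N$ in the relative Frobenius norm and at most $Ce^{Ct}/N^2$ in the centers of vorticity (Theorem~\ref{thm:pv}). The rate $1/N$ is optimal. Without the correction of the speeds, the Frobenius error on a bounded time interval is $O(N^{-1/2})$, and this is optimal too. All dynamical statements concern the time-continuous flow.

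Modin and Viviani \cite{MV20} observed numerically that the condensates which emerge in long Zeitlin simulations follow point-vortex trajectories. In \cite{FPV}, point vortices are coupled to the model as separate unknowns. We do not know of an earlier derivation of point-vortex motion from the matrix equation. Melzi and Modin \cite{MM} proved Arnold stability of steady states when a certain ratio of eigenvalue differences exceeds $-6$. For a blob of rank one that ratio equals $-N$.

The left-hand side of \eqref{eq:isointro} is the kinetic energy of a scalar soliton on the fuzzy sphere. In that literature, the case $k=1$ is known from the uncertainty relation for spin, and solitons were found to attract each other \cite{SV,Vaidya}. Local stability of monotone diagonal solitons is studied in \cite{AJT}. The planar analogue of \eqref{eq:isointro} is a Bogomolny bound with many more equality cases \cite{GHS}. To our knowledge, \eqref{eq:isointro} is new for general $k$. Theorem~\ref{thm:max} is a matrix counterpart of the spherical rearrangement inequality \cite{BT} for the logarithmic kernel, and Theorem~\ref{thm:stab} parallels the Euclidean stability estimates of \cite{YY}. Our use of Ky Fan sums is related to the proof of a rearrangement theorem for bosonic Gaussian channels in \cite{DTG}. For spin systems, the majorization theorem of Lieb and Solovej \cite{LS} and its isospectral extension by Abreu \cite{Abreu} have the same extremizers as ours, but concern other functionals, notably convex integrals of the Husimi function. In the dynamical part we borrow the energy method used for solitary waves in external fields \cite{FGJS} and the use of higher moments to confine vorticity \cite{ISG}; see also \cite{CW} for a recent Lyapunov argument for nearly radial Euler vortices.

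Section~\ref{sec:back} fixes the notation and defines the blobs. The variational results are proved in Section~\ref{sec:max}. Section~\ref{sec:stream} collects estimates for the stream matrix, and Section~\ref{sec:pv} applies them to the dynamics. Section~\ref{sec:concl} lists some questions that remain open.

\section{Background}\label{sec:back}

We write $\nF{\cdot}$, $\nS{\cdot}$ and $\nT{\cdot}$ for the Frobenius, spectral and trace norms, with no scaling in $N$. The Euclidean norm of a vector is $|\cdot|$.

\subsection{The Zeitlin model in Hermitian form}

Let $N\ge2$, $s:=(N-1)/2$, and let $e_0,\dots,e_{N-1}$ be the standard basis of $\mathbb C^N$. The Hermitian spin matrices $J=(J_1,J_2,J_3)$ are defined, with $J_\pm=J_1\pm\ic J_2$, by
\begin{equation}\label{eq:spin}
J_3e_n=(s-n)e_n,\qquad J_+e_n=\alpha_ne_{n-1},\qquad J_-e_{n-1}=\alpha_ne_n,\qquad \alpha_n:=\sqrt{n(N-n)}.
\end{equation}
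They satisfy $[b\cdot J,b'\cdot J]=\ic(b\times b')\cdot J$ and $\sum_\mu J_\mu^2=s(s+1)I$. They generate an irreducible representation of $\mathrm{SU}(2)$, whose action we call a rotation.

Set $\Lambda:=-\Delta_N=\sum_\mu[J_\mu,[J_\mu,\cdot\,]]$. This operator is self-adjoint for the Frobenius product and commutes with each $[J_\mu,\cdot\,]$. Its eigenvalues are $\ell(\ell+1)$ for $0\le\ell<N$, and the $\ell$th eigenspace is the irreducible representation of dimension $2\ell+1$ \cite{HY}. From \eqref{eq:spin},
\begin{equation}\label{eq:entries}
\begin{aligned}
(\Lambda V)_{n,a}={}&\Big((n-a)^2+\tfrac12\big(\alpha_n^2+\alpha_a^2+\alpha_{n+1}^2+\alpha_{a+1}^2\big)\Big)V_{n,a}\\
&-\alpha_n\alpha_aV_{n-1,a-1}-\alpha_{n+1}\alpha_{a+1}V_{n+1,a+1}.
\end{aligned}
\end{equation}
In particular, $\Lambda$ acts separately on each diagonal. The Dirichlet form is
\[
\Dc(X,Y):=\Tr(X^*\Lambda Y)=\sum_\mu\Tr\big([J_\mu,X]^*[J_\mu,Y]\big),\qquad \Dc(X):=\Dc(X,X).
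\]
We define $G$ as $N\Lambda^{-1}$ on traceless matrices, and put $GI=0$. Thus $\Lambda GX=NX-\Tr(X)I$.

The Zeitlin model on $\mathfrak u(N)$, in the normalization of \cite{P24}, is
\[
\dot W+\hbar_N^{-1}[\Delta_N^{-1}W,W]=0,\qquad \hbar_N^{-1}=\sqrt{s(s+1)},
\]
with Hamiltonian $H(W)=-\frac{2\pi}{N}\Tr(W^*\Delta_N^{-1}W)$. We write $W=\frac{\ic N}{4\pi}A^\top$ with $A$ Hermitian. The transposition commutes with $\Delta_N$ and only fixes the orientation of the sphere. The model becomes
\begin{equation}\label{eq:zeitlin}
\dot A=-\ic\kappa\,[GA,A],\qquad \kappa:=\frac{\sqrt{s(s+1)}}{4\pi}.
\end{equation}
It conserves the spectrum of $A$ and the energy
\[
\Ec(A):=\Tr(A\,GA)=N^{-1}\Dc(GA)=8\pi H(W).
\]
We call $GA$ the stream matrix.

\subsection{Caps and vortex blobs}

For $x\in\Stwo$, the matrix $\Nc_x:=sI-x\cdot J$ has eigenvalues $0,1,\dots,N-1$, and
\begin{equation}\label{eq:dist}
\sum_\mu(J_\mu-sx_\mu I)^2=s(2\Nc_x+I).
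\end{equation}
By a \emph{frame at $x$} we mean rotated coordinates in which $x$ is the north pole, together with the correspondingly rotated basis of $\mathbb C^N$. In such a frame \eqref{eq:spin} and \eqref{eq:entries} hold, and $\Nc_xe_n=ne_n$. For every function $f$,
\begin{equation}\label{eq:equiv}
\frac{d}{dt}f(\Nc_x)=-\ic\,[b\cdot J,f(\Nc_x)]\qquad\text{if }\dot x=b\times x.
\end{equation}

The \emph{cap} $\Pi_k(x)$ is the orthogonal projection onto the span of $e_0,\dots,e_{k-1}$ in a frame at $x$. For $\lambda=(\lambda_1\ge\dots\ge\lambda_N)$, let $\mathcal O_\lambda$ be the co-adjoint orbit of Hermitian matrices with spectrum $\lambda$. In a frame at $x$, set
\[
B_\lambda(x):=\sum_{k=1}^N\lambda_k\,e_{k-1}e_{k-1}^*\in\mathcal O_\lambda .
\]
We call $\lambda$ a \emph{profile of rank at most $r$} if its entries are nonnegative, sum to one, and vanish for $k>r$. We use the same profile for all $N\ge r$ by appending zeros. For a profile $\lambda$, the matrix $\Gamma B_\lambda(x)$ is the \emph{vortex blob} with center $x$ and circulation $\Gamma$. We have
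\begin{equation}\label{eq:mom}
\Tr(B_\lambda(x)J)=(s-\nu_\lambda)\,x,\qquad \nu_\lambda:=\sum_k(k-1)\lambda_k .
\end{equation}
To picture a blob, associate with $A$ the field $y\mapsto\frac N{4\pi}\Tr(A\Pi_1(y))$, whose integral is $\Tr A$. For $A=\Pi_1(x)$ this field is $\frac N{4\pi}\big(\frac{1+x\cdot y}2\big)^{N-1}$, a bump of width about $N^{-1/2}$.

For any ordered $\lambda$ and $1\le k<N$, put
\begin{equation}\label{eq:sigma}
\sigma_k:=\sum_{i\le k}\lambda_i-\frac kN\sum_{i\le N}\lambda_i,\qquad w_k:=\frac{k(N-k)}N,\qquad \gamma_k:=\frac{\sigma_k}{w_k}.
\end{equation}
By \eqref{eq:entries}, $\Lambda\Pi_k=\alpha_k^2(e_{k-1}e_{k-1}^*-e_ke_k^*)$. Summation by parts gives
\begin{equation}\label{eq:GB}
GB_\lambda(x)=\sum_{k=1}^{N-1}\gamma_k\Pi_k(x)+\mathrm{const}\cdot I,\qquad
\Ec(B_\lambda(x))=\Ec_\lambda:=\sum_{k=1}^{N-1}\frac{\sigma_k^2}{w_k}.
\end{equation}
For a profile of rank at most $r$, we have $0\le\gamma_k\le1/k$, and $\gamma_k=1/k$ for $k\ge r$. Outside the core of the blob, the stream matrix is therefore a constant minus $h(\Nc_x)$, where $h(n):=\sum_{k=1}^n1/k$.

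\section{Energy maximizers on the co-adjoint orbits}\label{sec:max}

In this section we show that the matrices $B_\lambda(x)$ maximize the energy on $\mathcal O_\lambda$. We first study the Dirichlet form on projections.

\subsection{An isoperimetric inequality}

If $P$ is an orthogonal projection and $P^\perp:=I-P$, then $[J_\mu,P]=P^\perp J_\mu P-PJ_\mu P^\perp$. For two projections $P\le Q$ it follows that
\begin{equation}\label{eq:nested}
\Dc(P,Q)=2\sum_\mu\nF{Q^\perp J_\mu P}^2=2\nF{Q^\perp J_3P}^2+\nF{Q^\perp J_+P}^2+\nF{Q^\perp J_-P}^2\ge0 .
\end{equation}

\begin{theorem}\label{thm:iso}
Every orthogonal projection $P$ on $\mathbb C^N$ of rank $k$, with $0<k<N$, satisfies
\[
\Dc(P)\ge k(N-k).
\]
Equality holds if and only if $P=\Pi_k(x)$ for some $x\in\Stwo$.
\end{theorem}

\begin{proof}
On $\mathbb C^N\otimes\mathbb C^2$ consider
\[
\Sigma:=\begin{pmatrix}J_3&J_-\\J_+&-J_3\end{pmatrix},\qquad
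\Omega:=\frac{\Sigma+(s+1)I}{N},\qquad
\widehat P:=\begin{pmatrix}P&0\\0&P\end{pmatrix}.
\]
The commutation relations give $\Sigma^2+\Sigma=s(s+1)I$. Hence $\Omega$ is an orthogonal projection; it is the monopole projection of the fuzzy sphere \cite{BBVY}. Let $\beta_1,\dots,\beta_{2k}\in[0,1]$ be the eigenvalues of $T:=\widehat P\Omega\widehat P$ on the range of $\widehat P$. The two diagonal blocks of $\Sigma$ cancel in the trace, so
\[
\sum_i\beta_i=\frac{2k(s+1)}N=k+\frac kN .
\]
Moreover, $T-T^2=N^{-2}Y^*Y$ with $Y:=\widehat P^\perp\Sigma\widehat P$, and $\nF Y^2=\Dc(P)$ by \eqref{eq:nested}. Therefore
\[
\sum_i\beta_i(1-\beta_i)=N^{-2}\Dc(P).
\]
These two sums are the mean and the variance of a sum $X$ of independent Bernoulli variables with parameters $\beta_i$. Since $X$ takes integer values,
\[
0\le\mathbb E\big[(X-k)(X-k-1)\big]=\frac{\Dc(P)}{N^2}-\frac kN\Big(1-\frac kN\Big).
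\]
This proves the inequality. For a cap, \eqref{eq:nested} gives $\Dc(\Pi_k)=\alpha_k^2=k(N-k)$.

Suppose that equality holds. Then $X\in\{k,k+1\}$ almost surely, so exactly one $\beta_i$ lies in $(0,1)$. Thus $Y$ has rank one, and its blocks are $u_iv_j^*$ for some nonzero $(u_1,u_2)$ and $(v_1,v_2)$. The diagonal blocks sum to zero: $u_1v_1^*+u_2v_2^*=0$. Hence $u_1$ and $u_2$ are linearly dependent.

The matrix $\Sigma$ commutes with the simultaneous action of $\mathrm{SU}(2)$ on $\mathbb C^N$ and $\mathbb C^2$. After rotating $P$ we may therefore assume $u_2=0$. This means $P^\perp J_+P=P^\perp J_3P=0$. The only $k$-dimensional subspace invariant under $J_3$ and $J_+$ is the span of $e_0,\dots,e_{k-1}$.
\end{proof}

Any $A\in\mathcal O_\lambda$ can be written as $\lambda_NI+\sum_k(\lambda_k-\lambda_{k+1})P_k$ with nested projections $P_k$ of rank $k$. Expanding $\Dc(A)$ and using \eqref{eq:nested} gives a P\'olya--Szeg\H{o} inequality.

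\begin{corollary}\label{cor:PS}
For $A\in\mathcal O_\lambda$, one has $\Dc(A)\ge\sum_{k=1}^{N-1}k(N-k)(\lambda_k-\lambda_{k+1})^2=\Dc(B_\lambda(x))$.
\end{corollary}

\subsection{The maximum of the Hamiltonian}

For the energy, we apply the same decomposition to the stream matrix.

\begin{theorem}\label{thm:max}
Let $N\ge2$ and $\lambda_1\ge\dots\ge\lambda_N$, and let $\sigma_k$ be as in \eqref{eq:sigma}. Every $A\in\mathcal O_\lambda$ satisfies
\[
\Ec(A)\le\Ec_\lambda=N\sum_{k=1}^{N-1}\frac{\sigma_k^2}{k(N-k)} .
\]
Equality holds if and only if $A=B_\lambda(x)$ for some $x\in\Stwo$.
\end{theorem}

\begin{proof}
Write $GA=\mathrm{const}\cdot I+\sum_{k=1}^{N-1}g_kP_k$, with $g_k\ge0$ and nested orthogonal projections $P_k$ of rank $k$. Let $A^\circ$ be the traceless part of $A$, and set
\[
\tau_k:=\sigma_k-\Tr(A^\circ P_k),\qquad \iota_k:=\Dc(P_k)-k(N-k).
\]
Ky Fan's inequality $\Tr(AP_k)\le\lambda_1+\dots+\lambda_k$ gives $\tau_k\ge0$, and Theorem~\ref{thm:iso} gives $\iota_k\ge0$. We insert the decomposition of $GA$ into
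$\Ec(A)=2\Tr(A^\circ GA)-N^{-1}\Dc(GA)$ and complete the squares:
\begin{equation}\label{eq:deficit}
\Ec_\lambda-\Ec(A)=\sum_kw_k(g_k-\gamma_k)^2+2\sum_kg_k\tau_k+\frac1N\sum_kg_k^2\iota_k+\frac2N\sum_{k<l}g_kg_l\,\Dc(P_k,P_l).
\end{equation}
Every term is nonnegative, which proves the inequality. By \eqref{eq:GB}, it is an equality for $B_\lambda(x)$.

Conversely, suppose that \eqref{eq:deficit} vanishes. We may assume that the $\lambda_i$ are not all equal. Then $\sigma_k>0$, and so $g_k=\gamma_k>0$, for all $1\le k<N$. From $\iota_1=0$ we get $P_1=\Pi_1(x)$ for some $x$. From $\Dc(P_k,P_{k+1})=0$ we see that, in a frame at $x$, $J_-$ maps the range of $P_k$ into that of $P_{k+1}$. By induction, $P_k=\Pi_k(x)$ for all $k$. Thus $GA=GB_\lambda(x)$, and $A=B_\lambda(x)$ because the traces agree.
\end{proof}

For example, a projection of rank one has energy at most $\frac12+\frac13+\dots+\frac1N$, and only the blobs $\Pi_1(x)$ attain this value.

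\subsection{A stability estimate uniform in $N$}

On a semidefinite orbit of low rank, the identity \eqref{eq:deficit} also controls the distance from the maximizers.

\begin{theorem}\label{thm:stab}
For each $r\ge1$ there is a constant $C_r$ with the following property. For all $N\ge2r$, all profiles $\lambda$ of rank at most $r$, and all $\rho\in\mathcal O_\lambda$,
\[
\min_{x\in\Stwo}\nF{\rho-B_\lambda(x)}^2\le C_r\big(\Ec_\lambda-\Ec(\rho)\big).
\]
\end{theorem}

\begin{proof}
We use the notation of the previous proof with $A=\rho$, and put $\delta:=\Ec_\lambda-\Ec(\rho)$. Constants depend only on $r$. The left-hand side is at most $2$, so we may assume $\delta\le1/(32r^2)$.

For $k\le r$ we have $k/2\le w_k\le k$ and $\sigma_k\ge k/r-k/N$, hence $\gamma_k\ge1/(2r)$. The first sum in \eqref{eq:deficit} then gives $g_k\ge1/(4r)$. The other sums give
\begin{equation}\label{eq:small}
\tau_k\le C\delta,\quad \iota_k\le CN\delta\quad(k\le r),\qquad \Dc(P_k,P_{k+1})\le CN\delta\quad(k<r).
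\end{equation}

We claim that there is $x\in\Stwo$ such that
\begin{equation}\label{eq:claim}
\nF{P_k-\Pi_k(x)}^2\le C\delta\qquad(1\le k\le r).
\end{equation}
Write $P_1=vv^*$ and $\langle v,Jv\rangle=qx$, with $0\le q\le s$ and $x\in\Stwo$. We work in a frame at $x$. By \eqref{eq:nested}, $\Dc(P_1)=2s(s+1)-2q^2$. Consequently
\[
\iota_1=2(s^2-q^2)\ge2s\langle v,\Nc_xv\rangle\ge2s\big(1-|\langle e_0,v\rangle|^2\big)=s\nF{P_1-\Pi_1}^2,
\]
which is \eqref{eq:claim} for $k=1$.

Assume \eqref{eq:claim} for some $k<r$. The vectors $u:=P_ke_k$ and $u':=P_k^\perp e_{k-1}$ then have norm at most $C\sqrt\delta$. For $T:=P_k^\perp J_-P_k$ we compute
\[
\langle e_k,Te_{k-1}\rangle=\langle e_k-u,J_-(e_{k-1}-u')\rangle
=\alpha_k\big(1-|u|^2-|u'|^2\big)+\langle u,P_kJ_-P_k^\perp u'\rangle .
\]
By \eqref{eq:nested}, both $\nF T^2$ and $\nF{P_kJ_-P_k^\perp}^2$ are at most $\Dc(P_k)=\alpha_k^2+\iota_k\le CN$. Hence $\langle e_k,Te_{k-1}\rangle=\alpha_k+O(\sqrt N\delta)$, and
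\[
\nF{T-\alpha_ke_ke_{k-1}^*}^2=\nF T^2+\alpha_k^2-2\alpha_k\operatorname{Re}\langle e_k,Te_{k-1}\rangle\le CN\delta .
\]
We also have $\nF{P_{k+1}^\perp T}^2\le\Dc(P_k,P_{k+1})\le CN\delta$. Since $\alpha_k^2\ge N-1$, it follows that $|P_{k+1}^\perp e_k|^2\le C\delta$. Therefore
\[
\nF{P_{k+1}-\Pi_{k+1}}^2=2\nF{P_{k+1}^\perp\Pi_{k+1}}^2\le2\nF{P_k^\perp\Pi_k}^2+2|P_{k+1}^\perp e_k|^2\le C\delta,
\]
and the claim is proved.

Finally, let $\widetilde B:=\sum_{k\le r}(\lambda_k-\lambda_{k+1})P_k$. By \eqref{eq:claim}, $\nF{\widetilde B-B_\lambda(x)}^2\le C\delta$. Since $\widetilde B$ and $\rho$ have the same spectrum, \eqref{eq:small} gives
\[
\nF{\rho-\widetilde B}^2=2\Tr\rho^2-2\Tr(\rho\widetilde B)=2\sum_{k\le r}(\lambda_k-\lambda_{k+1})\tau_k\le C\delta .\qedhere
\]
\end{proof}

Along \eqref{eq:zeitlin} the energy deficit is constant. A single blob is thus stable for all times, uniformly in $N$, under isospectral perturbations with small deficit.

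\section{Estimates for the stream matrix}\label{sec:stream}

Several blobs exchange energy through the stream matrix. We now prove the estimates needed to control this exchange. The integer $r$ is fixed, and the constants $C,c>0$ do not depend on $N$.

\subsection{General bounds}

The first lemma bounds the velocity in terms of the total absolute circulation.

\begin{lemma}\label{lem:vel}
For every matrix $X$, one has $\nS{[J_\mu,GX]}\le3\sqrt N\,\nT X$.
\end{lemma}

\begin{proof}
Let $X_\ell$ be the component of $X$ in the $\ell$th eigenspace of $\Lambda$, and let $(T_{\ell m})_m$ be a Frobenius-orthonormal basis of that space. The matrix $\sum_mT_{\ell m}^*T_{\ell m}$ is rotation invariant, so it equals $\frac{2\ell+1}NI$. For unit vectors $u,v$ this gives $\sum_m|\langle u,T_{\ell m}v\rangle|^2\le\frac{2\ell+1}N$. By the singular value decomposition, $\nF{X_\ell}^2\le\frac{2\ell+1}N\nT X^2$.

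On the $\ell$th eigenspace, $[J_\mu,\cdot\,]$ has norm $\ell$. If $\nT X=\nT Y=1$, we obtain
\[
|\Tr(Y^*[J_\mu,GX])|\le\sum_{\ell\ge1}\frac N{\ell+1}\nF{X_\ell}\nF{Y_\ell}\le\sum_{1\le\ell\le\sqrt N}2+\sqrt N\,\nF X\nF Y\le3\sqrt N .
\]
The statement follows by duality.
\end{proof}

The next two lemmas hold in any frame. They are a local Poincar\'e inequality and an interior estimate for harmonic matrices.

\begin{lemma}\label{lem:poinc}
For Hermitian $\Psi$ and $N\ge r$,
\[
\nF{(\Psi-\Psi_{0,0}I)\Pi_r}\le CN^{-1/2}\nF{[J_+,\Psi]\Pi_r}.
\]
\end{lemma}

\begin{proof}
We may assume $\Psi_{0,0}=0$. Since $\alpha_n^2\ge N-1$ for $0<n<N$, every vector satisfies $|v|\le|v_0|+(N-1)^{-1/2}|J_+v|$. Apply this to $v=\Psi e_a$, for which $J_+v=[J_+,\Psi]e_a+\alpha_a\Psi e_{a-1}$. For $a=0$ we get $|\Psi e_0|\le(N-1)^{-1/2}|[J_+,\Psi]e_0|$. For $a\ge1$ we use $|\Psi_{0,a}|\le|\Psi e_0|$ and get
\[
|\Psi e_a|\le|\Psi e_0|+(N-1)^{-1/2}|[J_+,\Psi]e_a|+\sqrt a\,|\Psi e_{a-1}|.
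\]
Induction on $a<r$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:int}
Let $r\le L<N$. If $(\Lambda V)_{n,a}=0$ whenever $\min\{n,a\}<L$, then $\nF{V\Pi_r}^2\le\frac rL\nF V^2$.
\end{lemma}

\begin{proof}
Fix $m\ge0$. Let $v_a$ be $V_{a+m,a}$ for a lower diagonal, or $V_{a,a+m}$ for an upper one, where $0\le a<N-m$. Put $b_a:=\alpha_a\alpha_{a+m}$, so that $b_0=b_{N-m}=0$ and $b_a>0$ in between. By \eqref{eq:entries}, there are numbers $q_a\ge m^2$ such that
\[
b_{a+1}(v_{a+1}-v_a)=b_a(v_a-v_{a-1})+q_av_a,\qquad 0\le a<\min\{L,N-m\}.
\]
By induction, on this range $v_a$ equals $v_0$ times a positive nondecreasing sequence. If $N-m\le L$, then $m>0$, and the equation for $a=N-m-1$ forces $v_0=0$. In that case the diagonal vanishes. Otherwise, monotonicity gives $\sum_{a<r}|v_a|^2\le\frac rL\sum_{a<L}|v_a|^2$. Summing over all diagonals proves the lemma.
\end{proof}

\subsection{The field of a distant blob}

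Fix a separation $d_0\in(0,2]$. From now on the constants may depend on $d_0$.

\begin{lemma}\label{lem:overlap}
There is $c_0\in(0,\min\{\frac14,\frac12d_0^2\})$ such that, with $L:=\lfloor c_0N\rfloor$,
\[
\nS{\Pi_{2L}(x)\Pi_{2L}(y)}\le Ce^{-cN}\qquad\text{whenever }|x-y|\ge d_0 .
\]
\end{lemma}

\begin{proof}
Let $Q_x$ denote $\Nc_x$ in the case $N=2$. It is a projection of rank one, and its kernel determines $x$. By compactness, $\nS{e^{-Q_x}e^{-Q_y}}\le\beta<1$ for $|x-y|\ge d_0$. The representation on $\mathbb C^N$ is the $(N-1)$th symmetric power of the one on $\mathbb C^2$, so $\nS{e^{-\Nc_x}e^{-\Nc_y}}\le\beta^{N-1}$. Since $\nS{\Pi_{2L}(x)e^{\Nc_x}}\le e^{2L}$, the norm in the statement is at most $e^{4L}\beta^{N-1}$. It suffices to take $c_0$ small.
\end{proof}

We keep this $L$ in the rest of the paper. We take $N$ so large that $L\ge\max\{2r,c_0s\}$. Two separated blobs then interact like point vortices, up to exponentially small terms.

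\begin{lemma}\label{lem:log}
Let $\lambda,\lambda'$ be profiles of rank at most $r$. There is a number $c_N$, independent of $x$ and $y$, such that
\[
\Tr\big(B_\lambda(x)\,GB_{\lambda'}(y)\big)+\log(1-x\cdot y)-c_N
\]
and its first derivatives are $O(e^{-cN})$ for $|x-y|\ge d_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:GB}, $G(B_{\lambda'}(y)-\Pi_1(y))$ is a constant multiple of $I$ plus a bounded combination of the caps $\Pi_k(y)$ with $k<r$. By Lemma~\ref{lem:overlap} and \eqref{eq:equiv}, these caps contribute $O(e^{-cN})$, also after differentiation. Since $G$ is self-adjoint, we may thus replace both blobs by $\Pi_1(x)$ and $\Pi_1(y)$.

Now $G\Pi_1(y)=\mathrm{const}\cdot I-h(\Nc_y)$. By the symmetric power description, the spectral measure of $\Nc_y$ in the state $\Pi_1(x)$ is binomial with parameters $N-1$ and $p=(1-x\cdot y)/2$. Using $h(n)=\int_0^1(1-(1-u)^n)\,du/u$, we find
\[
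\Tr\big(\Pi_1(x)h(\Nc_y)\big)=\int_0^p\frac{1-(1-u)^{N-1}}u\,du=h(N-1)+\log p+\int_p^1\frac{(1-u)^{N-1}}u\,du .
\]
The last integral and its derivative are exponentially small, because $p\ge d_0^2/4$.
\end{proof}

We also need to expand the stream matrix of a blob at $y$ around another point $x$. Put $\Xi_y:=y\cdot(J/s-xI)$.

\begin{lemma}\label{lem:taylor}
Let $\lambda$ be a profile of rank at most $r$, and let $x,y\in\Stwo$. Modulo multiples of $I$,
\[
GB_\lambda(y)=\varphi'(x\cdot y)\,\Xi_y+R_y+S_y,
\]
where $\varphi$ is a real function and $R_y,S_y$ are Hermitian matrices with the following properties.
\begin{enumerate}
\item[(i)] Each derivative of $\varphi$ is bounded uniformly in $N$. On $[-1,1-c_0]$,
\[
\varphi'(u)=(1-u)^{-1}+O(N^{-1}),\qquad \varphi''(u)=(1-u)^{-2}+O(N^{-1}).
\]
\item[(ii)] $S_y$ is a fixed function of $\Nc_y$ that vanishes on the eigenvalues $n\ge L$. Moreover, $\nS{S_y}+\nS{[J_\mu,S_y]}\le CN$.
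\item[(iii)] If $\partial$ is a derivative with respect to $y$ in a unit tangent direction, then
\[
\pm R_y\le\frac CN(\Nc_x+I),\qquad \nS{\partial R_y}\le C,\qquad \nF{R_y\Pi_r(x)}+\nF{(\partial R_y)\Pi_r(x)}\le\frac CN .
\]
\item[(iv)] In a frame at $x$, $|(R_y)_{n,a}|\le CN^{-1}(a+1)(1+|n-a|)^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi_0$ be the digamma function, so that $h(n)-\psi_0(n+1)$ is constant. Choose a smooth cutoff $\chi_0$ supported in $[-2,1-c_0/2]$ and equal to one on $[-1,1-c_0]$. Set
\[
\varphi(u):=\chi_0(u)\big(\log s-\psi_0(1+s(1-u))\big).
\]
For $z\ge1$, the $q$th derivative of $\psi_0(z)-\log z$ is $O(z^{-q-1})$. This gives (i).

Define $S_y:=GB_\lambda(y)-\varphi(y\cdot J/s)-\mathrm{const}\cdot I$. By \eqref{eq:GB} this is a function of $\Nc_y$ with bounded increments, and for a suitable constant it vanishes for $n\ge L$. In a frame at $y$, it commutes with $J_3$, and its commutators with $J_\pm$ are shifts with weights $O(\alpha_n)$. This gives (ii).

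Since $y\cdot J/s=(x\cdot y)I+\Xi_y$, Taylor's formula gives the decomposition with
\[
R_y=\vartheta_y(\Xi_y)\,\Xi_y^2,\qquad \vartheta_y(z):=\int_0^1(1-u)\,\varphi''(x\cdot y+uz)\,du .
\]
The matrix $\vartheta_y(\Xi_y)$ is bounded in the spectral norm. So is its derivative in $y$, as one sees by writing $\varphi''$ as a Fourier integral and using Duhamel's formula. By \eqref{eq:dist}, $\Xi_y^2\le(2\Nc_x+I)/s$. In a frame at $x$, both $\Xi_y$ and $\partial\Xi_y$ are tridiagonal, have spectral norm at most $2$, and have entries $O(\sqrt{(a+1)/N})$ in column $a$. These facts and the product rule give (iii).

A polynomial in $\Xi_y$ of degree less than $|n-a|$ has zero $(n,a)$ entry. By Jackson's theorem, a function bounded in $C^4[-2,2]$ is within $O((1+q)^{-4})$ of a polynomial of degree $q$. Hence $|\vartheta_y(\Xi_y)_{n,a}|\le C(1+|n-a|)^{-4}$. Multiplying on the right by $\Xi_y^2$ gives (iv).
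\end{proof}

\section{Point-vortex dynamics of low-rank blobs}\label{sec:pv}

Fix nonzero real numbers $\Gamma_1,\dots,\Gamma_K$ and profiles $\lambda^1,\dots,\lambda^K$ of rank at most $r$. For $N\ge2r$ and distinct points $x_j^0\in\Stwo$, let $A(t)$ solve \eqref{eq:zeitlin} with
\begin{equation}\label{eq:data}
A(0)=\sum_{j=1}^K\Gamma_jB_{\lambda^j}(x_j^0).
\end{equation}
The vortex blob test of \cite{P24} corresponds to $K=4$, $r=1$ and equal circulations. A common factor in the $\Gamma_j$ only rescales time.

Let $U(t)$ be the unitary solution of the reconstruction equation $\dot U=-\ic\kappa(GA)U$ with $U(0)=I$. Then
\[
A(t)=\sum_j\Gamma_j\rho_j(t),\qquad \rho_j(t):=U(t)B_{\lambda^j}(x_j^0)U(t)^*\in\mathcal O_{\lambda^j}.
\]
Write $\nu_j:=\nu_{\lambda^j}$. We compare $\rho_j$ with a rigid blob whose center solves
\begin{equation}\label{eq:pv}
\dot x_j=\theta_j\sum_{k\ne j}\frac{\Gamma_k}{4\pi}\,\frac{x_k\times x_j}{1-x_j\cdot x_k},\qquad x_j(0)=x_j^0,\qquad \theta_j:=\frac{\sqrt{s(s+1)}}{s-\nu_j}.
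\end{equation}
Here $\theta_j=1+O(1/N)$. With $\theta_j$ replaced by $1$, these are the classical point-vortex equations on the sphere.

\begin{theorem}\label{thm:pv}
Let $d_0>0$. There is a constant $C$, depending only on $d_0$, $r$, the circulations and the profiles, with the following property. Let $N\ge2r$, and assume that the solution of \eqref{eq:pv} satisfies $|x_j(t)-x_k(t)|\ge d_0$ for all $j\ne k$ and $t\in[0,T]$. Then, for all $j$ and $t\in[0,T]$,
\[
\nF{\rho_j(t)-B_{\lambda^j}(x_j(t))}\le\frac{Ce^{Ct}}N,\qquad
\bigg|\frac{\Tr(\rho_j(t)J)}{s-\nu_j}-x_j(t)\bigg|\le\frac{Ce^{Ct}}{N^2}.
\]
\end{theorem}

By Lemma~\ref{lem:overlap}, $\nF{A(t)}=\nF{A(0)}$ is bounded away from zero for large $N$. The relative Frobenius error in $A$, and hence in $W$, is therefore $O(e^{Ct}/N)$ as well.

The proof has three parts. Conservation of energy bounds the deformation of the blobs. The balance of angular momentum bounds the error in their centers. A fourth moment bounds the amount of vorticity that one blob sends into the singular field of another.

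\subsection{Error quantities}

The two quantities in Theorem~\ref{thm:pv} are bounded, so it suffices to consider large $N$. Constants now have the dependence stated in the theorem. Set
\[
B_j:=B_{\lambda^j}(x_j),\qquad \eta_j:=\rho_j-B_j,\qquad \eps:=\max_j\nF{\eta_j},\qquad \zeta_j:=s^{-1}\Tr(\eta_jJ).
\]
Note that $\Tr\eta_j=0$.

Fix a smooth nondecreasing function $\chi$ on $[0,\infty)$ that equals $u^4$ for $u\le\frac12$ and is constant for $u\ge1$. Let $f(n):=L^4\chi((n+1)/L)$. Then $f$ is constant for $n\ge L$, and on $[0,N]$ it satisfies
\[
c(n+1)^4\le f(n)\le C(n+1)^4,\qquad |f'(n)|\le C(n+1)^3,\qquad |f''(n)|\le C(n+1)^2 .
\]
Define
\[
M_j:=\Tr\big(\rho_jf(\Nc_{x_j})\big),\qquad Z:=N^{-2}+\sum_j|\zeta_j|+N^{-3}\sum_jM_j .
\]
We will prove $\eps^2\le CZ$ and $\dot Z\le CZ$ at all times at which
\begin{equation}\label{eq:boot}
\eps^2\le N^{-3/2}\qquad\text{and}\qquad Z\le N^{-3/2}.
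\end{equation}

The first lemma uses the low rank: the mass outside the core is quadratic in the deformation.

\begin{lemma}\label{lem:core}
Let $\rho\in\mathcal O_{\lambda^j}$ and $x\in\Stwo$. Put $\eta:=\rho-B_{\lambda^j}(x)$ and $\Pi:=\Pi_r(x)$. Then $\Tr(\rho\Pi^\perp)\le C\nF\eta^2$, and for Hermitian $F$,
\[
|\Tr(\eta F)|\le2\nF\eta\nF{F\Pi}+|\Tr(\Pi^\perp\rho\Pi^\perp F)|\le2\nF\eta\nF{F\Pi}+C\nF\eta^2\nS F .
\]
\end{lemma}

\begin{proof}
The nonzero eigenvalues of $\rho$ are fixed positive numbers, so $\rho\le C\rho^2$. Since $\rho\Pi^\perp=\eta\Pi^\perp$, we get $\Tr(\rho\Pi^\perp)\le C\nF{\eta\Pi^\perp}^2$. For the second statement, write $F=F\Pi+\Pi F\Pi^\perp+\Pi^\perp F\Pi^\perp$.
\end{proof}

We record two consequences of \eqref{eq:boot}. In a frame at $x_j$, let $p_n:=(\rho_j)_{n,n}\ge0$. Then
\begin{equation}\label{eq:moments}
\sum_{n\ge r}p_n\le C\eps^2,\quad \sum_n(n+1)^4p_n\le CN^3Z,\quad \sum_n(n+1)^2p_n\le C,\quad \sum_{n\ge r}(n+1)p_n\le C\eps .
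\end{equation}
The last two bounds follow in turn from the first two by Cauchy--Schwarz, because $\eps^2N^3Z\le1$.

Next, let $k\ne j$. Lemma~\ref{lem:overlap} and the fourth moment give
\[
\nF{\Pi_{2L}(x_k)\rho_j^{1/2}}\le\nF{\Pi_L(x_j)^\perp\rho_j^{1/2}}+Ce^{-cN}\le C\sqrt{Z/N}.
\]
The same bound holds for $B_j$ in place of $\rho_j$. Therefore
\begin{equation}\label{eq:tail}
\nT{\Pi_{2L}(x_k)\eta_j}\le C\sqrt{Z/N},\qquad \nT{\Pi_{2L}(x_k)\eta_j\Pi_{2L}(x_k)}\le CZ/N .
\end{equation}

\subsection{Interaction estimates}

For Hermitian $X,Y$, define the torque
\[
\Fc(X,Y):=\ic\Tr\big(X[GY,J]\big)\in\mathbb R^3 .
\]
Since $G$ is self-adjoint and commutes with $[J_\mu,\cdot\,]$, we have $\Fc(X,Y)=-\Fc(Y,X)$. By \eqref{eq:equiv},
\begin{equation}\label{eq:torque}
\Fc(X,B_\lambda(y))=y\times\nabla_y\Tr\big(X\,GB_\lambda(y)\big).
\end{equation}

We first bound the field generated by a deformation, both globally and at the core of another blob. Write $\ad_j:=[\Nc_{x_j},\cdot\,]$. This operator commutes with $\Lambda$, and $0\le\ad_j^2\le\Lambda$. Hence
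\begin{equation}\label{eq:ad}
\nF{\ad_jX}^2\le\Dc(X),\qquad \nF{\ad_j^2GX}\le N\nF X,\qquad \Dc(GX)\le N^2\nF X^2 .
\end{equation}

\begin{lemma}\label{lem:field}
Assume \eqref{eq:boot}, and let $\Psi:=G\eta_k$. Then $\Dc(\Psi)\le CN\eps^2$. For $j\ne k$,
\[
\nF{[J_\mu,\Psi]\Pi_r(x_j)}\le C(\eps+\sqrt Z),\qquad \nF{(\ad_j^2\Psi)\Pi_r(x_j)}\le C\sqrt N(\eps+\sqrt Z).
\]
\end{lemma}

\begin{proof}
Since $\Psi$ is traceless, $\nS\Psi^2\le\Dc(\Psi)$. For any index $i$, apply Lemma~\ref{lem:core} to $F=\Psi-\Psi_{0,0}I$ in a frame at $x_i$, and then Lemma~\ref{lem:poinc}. This gives
\begin{equation}\label{eq:pair}
|\Tr(\eta_i\Psi)|\le C\eps N^{-1/2}\sum_\mu\nF{[J_\mu,\Psi]\Pi_r(x_i)}+C\eps^2\Dc(\Psi)^{1/2}.
\end{equation}
For $i=k$ the left-hand side is $\Dc(\Psi)/N$, and the right-hand side is at most $C\eps N^{-1/2}\Dc(\Psi)^{1/2}$. This proves the first bound.

Now let $j\ne k$ and $Q:=\Pi_{2L}(x_j)^\perp$. Split $\eta_k=\eta'+\eta''$ with $\eta'':=Q\eta_kQ$. By \eqref{eq:tail}, $\nT{\eta'}\le C\sqrt{Z/N}$. Lemma~\ref{lem:vel} and \eqref{eq:ad} give
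\[
\nS{[J_\mu,G\eta']}\le C\sqrt Z,\qquad \nF{\ad_j^2G\eta'}+\Dc(G\eta')^{1/2}\le C\sqrt{NZ}.
\]
Since $\Pi_r$ has rank $r$, the contribution of $\eta'$ satisfies both remaining bounds. For $\eta''$ we then have
\[
\nF{[J_\mu,G\eta'']}\le\Dc(\Psi)^{1/2}+\Dc(G\eta')^{1/2}\le C\sqrt N(\eps+\sqrt Z),\qquad \nF{\ad_j^2G\eta''}\le N\eps .
\]
The images of these two matrices under $\Lambda$ are $N[J_\mu,\eta'']$ and $N\ad_j^2\eta''$. In a frame at $x_j$, both vanish in their first $L$ rows and columns. By Lemma~\ref{lem:int}, multiplication by $\Pi_r(x_j)$ gains a factor $CN^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:inter}
Assume \eqref{eq:boot}. For $j\ne k$,
\begin{align*}
|\Tr(\eta_jGB_k)|&\le C(Z+\eps/N), & |\Fc(\eta_j,B_k)|&\le C(Z+\eps^2),\\
|\Tr(\eta_jG\eta_k)|&\le C(Z+N^{-1/4}\eps^2), & |\Fc(\eta_j,\eta_k)|&\le C(Z+\eps^2).
\end{align*}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:taylor} with $x=x_j$ gives
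\[
\Tr\big(\eta_jGB_{\lambda^k}(y)\big)=\varphi'(x_j\cdot y)\,y\cdot\zeta_j+\Tr(\eta_jR_y)+\Tr(\eta_jS_y).
\]
We estimate each term and its derivative at $y=x_k$. For the first term, both are $O(|\zeta_j|)$. For the third, both are $O(Z)$ by (ii), \eqref{eq:equiv} and the second bound in \eqref{eq:tail}. For the second, Lemma~\ref{lem:core}, (iii) and \eqref{eq:moments} give
\[
|\Tr(\eta_jR_y)|\le\frac{C\eps}N+\frac CN\sum_{n\ge r}(n+1)p_n\le\frac{C\eps}N,\qquad
|\Tr(\eta_j\partial R_y)|\le\frac{C\eps}N+C\eps^2 .
\]
By \eqref{eq:torque} and $\eps/N\le\eps^2+Z$, this proves the first line.

For the second line, \eqref{eq:pair} and Lemma~\ref{lem:field} give
\[
|\Tr(\eta_jG\eta_k)|\le CN^{-1/2}\eps(\eps+\sqrt Z)+C\sqrt N\eps^3 .
\]
Lemma~\ref{lem:core} with $F=\ic[G\eta_k,J_\mu]$ and Lemma~\ref{lem:field} give
\[
|\Fc(\eta_j,\eta_k)|\le C\eps(\eps+\sqrt Z)+C\sqrt N\eps^3 .
\]
It remains to use $\sqrt N\eps\le N^{-1/4}$.
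\end{proof}

\subsection{Control of the shapes, centers and tails}

The stability estimate enters through the next lemma. The self-energy of a blob is weighted by $\Gamma_j^2$, which is why circulations of both signs are allowed.

\begin{lemma}\label{lem:shape}
If \eqref{eq:boot} holds and $N$ is large, then $\eps^2\le CZ$.
\end{lemma}

\begin{proof}
Let $\delta_j:=\Ec_{\lambda^j}-\Ec(\rho_j)\ge0$. The flow \eqref{eq:zeitlin} conserves
\[
\Ec(A)=\sum_j\Gamma_j^2(\Ec_{\lambda^j}-\delta_j)+\sum_{j\ne k}\Gamma_j\Gamma_k\Tr(\rho_jG\rho_k).
\]
The flow \eqref{eq:pv} conserves $\sum_{j\ne k}\Gamma_j\Gamma_k\log(1-x_j\cdot x_k)$, because each $\dot x_j$ is orthogonal to the gradient of this sum in $x_j$. At $t=0$ all $\eta_j$ and $\delta_j$ vanish. Lemmas~\ref{lem:log} and~\ref{lem:inter} therefore give
\begin{equation}\label{eq:delta}
\begin{aligned}
\sum_j\Gamma_j^2\delta_j&=\sum_{j\ne k}\Gamma_j\Gamma_k\big(2\Tr(\eta_jGB_k)+\Tr(\eta_jG\eta_k)\big)+O(e^{-cN})\\
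&\le C\big(Z+\eps/N+N^{-1/4}\eps^2\big).
\end{aligned}
\end{equation}

Let $y$ minimize $\nF{\rho_j-B_{\lambda^j}(y)}$, and call the minimum $\eps'$. Then $\eps'\le\eps\le N^{-1/2}$, and $\eps'^2\le C\delta_j$ by Theorem~\ref{thm:stab}. To compare $y$ with $x_j$, apply Lemma~\ref{lem:core} at the point $y$ with $F=J_\mu-sy_\mu I$. By \eqref{eq:mom} and \eqref{eq:dist},
\[
|s\zeta_j+(s-\nu_j)(x_j-y)|=\big|\Tr\big((\rho_j-B_{\lambda^j}(y))J\big)\big|\le C\sqrt N\eps'+CN\eps'^2\le C\sqrt N\eps' .
\]
Thus $\sqrt N|x_j-y|\le C(\eps'+\sqrt N|\zeta_j|)$. The formula in Corollary~\ref{cor:PS} gives $\Dc(B_j)\le CN$. By \eqref{eq:equiv}, it follows that $\nF{B_j-B_{\lambda^j}(y)}\le C\sqrt N|x_j-y|$. Hence
\[
\nF{\eta_j}^2\le C\delta_j+CN|\zeta_j|^2\le C\delta_j+CZ .
\]
Together with \eqref{eq:delta}, this gives $\eps^2\le C(Z+\eps/N+N^{-1/4}\eps^2)$. For large $N$ the last two terms can be absorbed, since $N^{-2}\le Z$.
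\end{proof}

\begin{lemma}\label{lem:growth}
If \eqref{eq:boot} holds and $N$ is large, then $|\dot\zeta_j|\le CZ$ and $|\dot M_j|\le CN^3Z$.
\end{lemma}

\begin{proof}
We use $\eps^2\le CZ$ throughout. Since $\dot\rho_j=-\ic\kappa[GA,\rho_j]$ and $\Fc(\rho_j,\rho_j)=0$,
\[
\frac d{dt}\Tr(\rho_jJ)=\kappa\sum_{k\ne j}\Gamma_k\Fc(\rho_j,\rho_k).
\]
On the other hand, \eqref{eq:mom}, \eqref{eq:pv}, \eqref{eq:torque} and Lemma~\ref{lem:log} give
\[
\frac d{dt}\Tr(B_jJ)=\kappa\sum_{k\ne j}\Gamma_k\frac{x_k\times x_j}{1-x_j\cdot x_k}=\kappa\sum_{k\ne j}\Gamma_k\Fc(B_j,B_k)+O(e^{-cN}).
\]
The difference of the torques is $\Fc(\eta_j,B_k)-\Fc(\eta_k,B_j)+\Fc(\eta_j,\eta_k)$, which is $O(Z)$ by Lemma~\ref{lem:inter}. Since $\kappa\le Cs$, we get $|\dot\zeta_j|\le CZ$.

For the moment $M_j$, write $\dot x_j=b_j\times x_j$ and define
\begin{equation}\label{eq:comoving}
b_j:=\frac\kappa{s-\nu_j}\sum_{k\ne j}\frac{\Gamma_kx_k}{1-x_j\cdot x_k},\qquad \Hc_j:=\kappa\,GA-b_j\cdot J .
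\end{equation}
We work in a frame at $x_j$ and write $\rho=\rho_j$. By \eqref{eq:equiv}, $\dot M_j=\mathcal I(\Hc_j)$, where for Hermitian $\Psi$
\begin{equation}\label{eq:flux}
\mathcal I(\Psi):=\ic\Tr\big(\rho[\Psi,f(\Nc_{x_j})]\big)=2\sum_{a<n}\big(f(n)-f(a)\big)\operatorname{Im}\big(\overline{\rho_{n,a}}\,\Psi_{n,a}\big).
\end{equation}
Put $\xi_n:=(n+1)^2\sqrt{p_n}$, so that $|\xi|^2\le CN^3Z$. Positivity of $\rho$ gives $|\rho_{n,a}|\le\sqrt{p_np_a}$. Hence
\begin{equation}\label{eq:fluxbound}
|\mathcal I(\Psi)|\le C\sum_{a<n}\xi_n\sqrt{p_a}\,(n+1)(n-a)\,|\Psi_{n,a}| .
\end{equation}
The matrix $GB_j$ is diagonal and does not contribute. Three parts of $\Hc_j$ remain.

\emph{The other rigid blobs.} By Lemma~\ref{lem:taylor}, modulo multiples of $I$,
\[
\kappa\sum_{k\ne j}\Gamma_kGB_k-b_j\cdot J=\Upsilon+\kappa\sum_{k\ne j}\Gamma_kS_{x_k},\qquad
\Upsilon:=\tilde b\cdot J+\kappa\sum_{k\ne j}\Gamma_kR_{x_k},
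\]
where $|\tilde b|\le C/N$ by (i). The matrix $f(\Nc_{x_j})-f(L)I$ is supported in the range of $\Pi_L(x_j)$. So $\mathcal I(S_{x_k})=O(e^{-cN})$ by (ii) and Lemma~\ref{lem:overlap}. By (iv), $|\Upsilon_{n,a}|\le C(a+1)(1+n-a)^{-4}$ for $a<n$. Since $n+1\le(a+1)(1+n-a)$, the bound \eqref{eq:fluxbound} gives
\[
|\mathcal I(\Upsilon)|\le C\sum_{a<n}\frac{\xi_n\xi_a}{(1+n-a)^2}\le C|\xi|^2\le CN^3Z .
\]

\emph{The deformation of another blob.} Let $\Psi=G\eta_k$ with $k\ne j$. In \eqref{eq:fluxbound}, write $n+1=(a+1)+(n-a)$, and split the second of the resulting sums at $a=r$. Cauchy--Schwarz and \eqref{eq:moments} give
\[
|\mathcal I(\Psi)|\le C|\xi|\big(\nF{\ad_j\Psi}+\nF{(\ad_j^2\Psi)\Pi_r(x_j)}+\eps\nF{\ad_j^2\Psi}\big).
\]
By Lemma~\ref{lem:field} and \eqref{eq:ad}, the sum in parentheses is at most $C\sqrt N(\eps+\sqrt Z)+N\eps^2\le C\sqrt{NZ}$. Thus $\kappa|\mathcal I(\Psi)|\le CN^3Z$.

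\emph{The deformation of the blob itself.} Let $\Psi=G\eta_j$. Off the main diagonal, $\rho$ and $\eta_j$ agree. Since $G$ is self-adjoint and acts separately on each diagonal,
\[
\sum_a\operatorname{Im}\big(\overline{\rho_{a+m,a}}\,\Psi_{a+m,a}\big)=0\qquad\text{for each }m\ge1 .
\]
In \eqref{eq:flux} we may therefore replace $f(n)-f(a)$ by $f(n)-f(a)-f(n-a)+f(0)$. This second difference is at most $Ca(n-a)(n+1)^2$ in absolute value. By \eqref{eq:moments} and Lemma~\ref{lem:field},
\[
|\mathcal I(\Psi)|\le C\sum_{a<n}\xi_n\,a\sqrt{p_a}\,|(\ad_j\Psi)_{n,a}|\le C|\xi|\,\nF{\ad_j\Psi}\le C|\xi|\sqrt{NZ}.
\]
Again $\kappa|\mathcal I(\Psi)|\le CN^3Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pv}]
At $t=0$ we have $\eps=0$, $\zeta_j=0$ and $M_j\le r^4$. So $Z(0)\le2N^{-2}$ for large $N$. Lemmas~\ref{lem:shape} and~\ref{lem:growth} and Gronwall's inequality give a constant $C_1\ge1$ such that
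\[
\eps(t)^2+Z(t)\le C_1e^{C_1t}N^{-2}
\]
as long as \eqref{eq:boot} holds on $[0,t]$. By continuity, \eqref{eq:boot} persists while $C_1e^{C_1t}<\sqrt N$. This proves both estimates for such times. At later times $C_1^4e^{4C_1t}\ge N^2$, and the estimates hold with a larger $C$ because their left-hand sides are bounded.
\end{proof}

\subsection{The classical equations and optimality of the rates}

Dropping the factors $\theta_j$ moves the centers by $O(1/N)$, which is still much less than the width of a blob.

\begin{corollary}\label{cor:classical}
Let $z_1,\dots,z_K$ solve the classical point-vortex equations on $[0,T]$ without collisions, with $z_j(0)=x_j^0$. There is a constant $C_T$, independent of $N\ge2r$, such that the solution of \eqref{eq:zeitlin} with initial condition \eqref{eq:data} satisfies
\[
\sup_{0\le t\le T}\Big\lVert A(t)-\sum_j\Gamma_jB_{\lambda^j}(z_j(t))\Big\rVert_F\le\frac{C_T}{\sqrt N}.
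\]
\end{corollary}

\begin{proof}
Let $2d_0$ be the smallest distance between two of the $z_j$ on $[0,T]$. Since $\theta_j=1+O(1/N)$, for large $N$ the solution of \eqref{eq:pv} stays within $C_T/N$ of the $z_j$. It is then $d_0$-separated. Apply Theorem~\ref{thm:pv} and the bound $\nF{B_{\lambda^j}(x)-B_{\lambda^j}(y)}\le C\sqrt N|x-y|$. For bounded $N$ there is nothing to prove.
\end{proof}

\begin{remark}
For blobs of rank one, the correction is a change of time: $x_j(t)=z_j(\theta t)$ with $\theta=\sqrt{(N+1)/(N-1)}$. At a time $t>0$ with $\dot z_j(t)\ne0$, the distance $|x_j-z_j|$ is of exact order $1/N$. Moreover,
\[
\nF{\Pi_1(x)-\Pi_1(y)}^2=2-2\big(1-\tfrac14|x-y|^2\big)^{N-1},
\]
and different blobs are orthogonal up to $O(e^{-cN})$. The rate in Corollary~\ref{cor:classical} is therefore attained.
\end{remark}

The Frobenius rate in Theorem~\ref{thm:pv} is attained as well, because each blob is deformed by the strain of the others.

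\begin{proposition}
Let $K=2$, let both profiles have rank one, and let $x_2^0\ne\pm x_1^0$. There is $c>0$ such that $\max_{0\le t\le1/N}\eps(t)\ge c/N$ for all large $N$.
\end{proposition}

\begin{proof}
We use a frame at $x_1(t)$ that rotates with the angular velocity $b_1$ of \eqref{eq:comoving}, so that $\dot e_n=-\ic(b_1\cdot J)e_n$. The entry $q:=(\rho_1)_{2,0}$ satisfies $q(0)=0$, $|q|\le\eps$ and
\[
\ic\dot q=[\Hc_1,\rho_1]_{2,0}=(\Hc_1)_{2,0}+[\Hc_1,\eta_1]_{2,0}.
\]
Lemmas~\ref{lem:vel} and~\ref{lem:poinc} give $\nF{(\Hc_1-(\Hc_1)_{0,0}I)\Pi_3}\le CN$. Since $\eta_k$ has rank at most two, they also give $|(G\eta_k)_{2,0}|\le C\eps$ for $k=1,2$. Tridiagonal matrices have zero $(2,0)$ entry. Lemmas~\ref{lem:overlap} and~\ref{lem:taylor}, with $y=x_2$, therefore yield
\[
\ic\dot q=\kappa\Gamma_2(R_y)_{2,0}+O(N\eps)+O(e^{-cN}).
\]
Let $y_1,y_2,y_3$ be the coordinates of $y$ in the frame. Since $|\Xi_y^3e_0|\le CN^{-3/2}$,
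\[
(R_y)_{2,0}=\tfrac12\varphi''(x_1\cdot x_2)\,\frac{\alpha_1\alpha_2}{4s^2}\,(y_1+\ic y_2)^2+O(N^{-3/2}).
\]
Here $|y_1+\ic y_2|=|x_1\times x_2|\ne0$, and the coordinates change by $O(1/N)$ on $[0,1/N]$. So on this interval $\kappa(R_y)_{2,0}$ is within $o(1)$ of its initial value, whose modulus is bounded below. Integrating over $[0,1/N]$ gives $c/N\le|q(1/N)|+C\max\eps\le C\max\eps$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The vortex blobs of the low-rank Zeitlin model are the energy maximizers of their co-adjoint orbits, and for bounded rank this maximum is nondegenerate uniformly in $N$. As a result, separated blobs behave like point vortices, although the model does not resolve the Euler dynamics inside their cores. For such data the solution is described, up to $O(e^{Ct}/N)$, by the system \eqref{eq:pv}, whose size does not depend on $N$. This provides a reference solution for low-rank codes.

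Theorem~\ref{thm:pv} is informative up to times of order $\log N$ when the circulations are of order one. It does not cover the much longer simulations of \cite{P24}. We have also not treated close encounters of blobs, ranks that grow with $N$, time discretization, or the truncation of the stream matrix proposed in \cite{P24}.

\end{document}
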